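\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\im}{\operatorname{Im}}

\title{A Universal Approximation Theorem with Sharp Gain Bounds\\
for Resistive Networks of Arbitrary Monotone Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scellier and Mishra proved that circuits of ideal diodes, arbitrary resistors, voltage sources and amplifiers of unrestricted gain approximate every continuous function. We prove that unit resistors and copies of \emph{any one} nonlinear monotone device can replace the resistors and diodes, and we bound the input gain that is needed. The bounds depend on one number, the Lipschitz constant $\kappa$ of the logarithm of the device's differential conductance. If $\kappa=\infty$, as for any characteristic with a corner, a gain equal to the Lipschitz constant of the target suffices at every precision, and no smaller gain does. If $\kappa<\infty$, no fixed gain suffices for all $1$-Lipschitz targets, however large the network. A gain of order $1/(\epsilon\log(1/\epsilon))$ then achieves precision $\epsilon$ in every dimension, and this order is optimal for the Shockley diode. The main step is to show that every nonlinear monotone device generates the log-sum-exp function without amplification.
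\end{abstract}

\section{Introduction}

Resistive networks compute by settling to a steady state, and they can be trained with local rules such as equilibrium propagation \citep{scellier2017,kendall2020}. This makes them candidates for low-power machine learning hardware. The designer of such hardware does not choose the current-voltage curve of its nonlinear device, and has only a limited amount of amplification. It is therefore natural to ask which functions can be approximated with a \emph{given} device and a \emph{given} gain.

Scellier and Mishra \citep{scellier2023} proved that nonlinear resistive networks are universal approximators. Their `deep resistive network' (DRN) amplifies the input $x$ to $(Ax,-Ax)$ and feeds it to a passive circuit that imitates a ReLU neural network. The diodes are ideal, the conductances are arbitrary, and the gain $A$ is a product of weight norms of the neural network. They list all three features among the limitations of their theorem. Recently, van Waarde, Scellier and Nguyen \citep{vanwaarde2026} showed that networks without amplifiers approximate every continuous, nondecreasing, shift-equivariant function. Their theorem concerns the class of all strictly monotone elements, so the characteristics are part of the design. In other related work, DRNs with nonideal devices have been simulated \citep{osana2026}, the need for amplification has been observed numerically \citep{stuhlmuller2026}, and universality has been obtained from negative differential conductance \citep{lipka2026}, which monotone devices do not have.

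In this paper the device is prescribed, and it may be any monotone two-terminal element that is not linear. We show that universal approximation always holds, even when all resistors are identical. We then show that devices fall into two classes, according to a number $\kappa$ that we call their `sharpness'. With an infinitely sharp device, the least gain at which a function can be approximated to every precision is exactly its Lipschitz constant. DRNs do not have this property, even with ideal diodes. With a device of finite sharpness, the curvature of the output is bounded independently of the size of the network, so the gain must grow with the precision. We give an upper bound on this growth for all devices, and a matching lower bound for the Shockley diode. We also determine which devices suffice to approximate all the functions considered in \citep{vanwaarde2026} without amplifiers. They are exactly the infinitely sharp ones, which excludes the Shockley diode.

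Our construction does not assemble an ideal diode from the given device, which is in general impossible. For example, if the characteristic has slopes $1$ and $1.01$, then by Rayleigh's monotonicity law the differential conductance of any two-terminal circuit made from it and from resistors varies by at most one percent. Networks of this device nevertheless attain the optimal gain.

\section{Nonlinear Resistive Networks}
\label{sec:model}

Throughout, $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it. We use the following elements.
\begin{itemize}
\item A \emph{resistor} satisfies $i=gv$, with conductance $g>0$.
\item A \emph{device} satisfies $(v,i)\in D$, where $D\subset\R^2$ is a maximal monotone graph through the origin. That is, $D$ is a continuous nondecreasing curve, unbounded in both directions, which may have horizontal and vertical pieces. We call it \emph{nonlinear} if it is not a straight line.
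\item A \emph{bias source} holds a node at a constant potential relative to ground.
\item A \emph{voltage-controlled voltage source} (VCVS) of gain $A>0$ holds a node at potential $Ax_k$ or $-Ax_k$, where $x_k$ is an input voltage.
\end{itemize}

A \emph{passive $D$-network} is a finite graph whose branches are resistors or copies of $D$, in either orientation. Parallel branches are allowed. Its \emph{terminals} are $n$ input nodes and some bias nodes, including ground. The other nodes are \emph{free}. A steady state consists of potentials and currents that satisfy the branch relations, and Kirchhoff's current law (KCL) at the free nodes. We only consider networks that have a steady state, with unique potentials, for every choice of input potentials. The function implemented by the network maps the input potentials to the potentials of $r$ designated output nodes.

A \emph{$D$-network of gain $A$} is a passive $D$-network with $n=2q$, whose input nodes are driven by VCVSs at $(Ax,-Ax)$, where $x\in\R^q$. As in a DRN, there are no other amplifiers. A \emph{unit} network is one in which every conductance is $1$ and every bias potential is an integer.

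If $D$ is the graph of a $C^1$ function $\varphi:\R\to\R$ with $\varphi'>0$, we define its \emph{sharpness} as
\begin{equation}
\kappa:=\sup_{v\ne v'}\frac{|\log\varphi'(v)-\log\varphi'(v')|}{|v-v'|}.
\end{equation}
For every other device we set $\kappa:=\infty$. A nonlinear device has $\kappa>0$. The Shockley diode, $i=I_s(e^{v/V_T}-1)$, has $\kappa=1/V_T$. The ideal diode, the square law $i=\max(0,v)^2$, and every characteristic with a corner have $\kappa=\infty$.

\begin{thm}[Universal approximation with a prescribed device and gain]
\label{thm:main}
Let $D$ be any nonlinear device, with sharpness $\kappa$. Let $C\subset\R^q$ be compact and let $f:C\to\R^r$ be continuous.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there is a unit $D$-network, of some gain, whose function $F$ satisfies
\begin{equation}
\label{eq:goal}
\|F(x)-f(x)\|\le\epsilon,\qquad\forall x\in C.
\end{equation}
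\item[(b)] If $\kappa=\infty$ and $f$ is $\Lambda$-Lipschitz, with $\Lambda>0$, then for every $\epsilon>0$ a unit $D$-network of gain $\Lambda$ achieves \eqref{eq:goal}.
\item[(c)] If $\kappa<\infty$ and $f$ is $\Lambda$-Lipschitz, with $\Lambda>0$, then for every $A\ge B_q\Lambda$ a unit $D$-network of gain $A$ achieves \eqref{eq:goal} with
\begin{equation}
\epsilon=\frac{c\,q^2\Lambda}{\kappa A\log(A/\Lambda)}.
\end{equation}
Here $c$ is an absolute constant and $B_q$ depends only on $q$.
\end{enumerate}
\end{thm}

The next section presents the steps of the proof. Section~\ref{sec:lower} shows that the gain in (b) cannot be lowered, that the conclusion of (b) fails for every device with $\kappa<\infty$, and that the rate in (c) is optimal for the Shockley diode.

\section{Universal Approximation Through Log-Sum-Exp Approximation}
\label{sec:steps}

The proof of Theorem~\ref{thm:main} has three steps. We first show that passive networks can be composed (Section~\ref{sec:compose}). We then use composition to turn an arbitrary nonlinearity into the log-sum-exp function (Section~\ref{sec:lse}). Finally we study what can be built from log-sum-exp (Section~\ref{sec:lip}). All proofs are in Appendix~\ref{sec:proofs}.

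\subsection{Composing Passive Networks}
\label{sec:compose}

We begin with a standard comparison principle (compare \citep{vanwaarde2026}).

\begin{lma}[Comparison principle]
\label{lma:compare}
Every function implemented by a passive network is nondecreasing in each input and $1$-Lipschitz.
\end{lma}

Call a passive unit network \emph{regular} if
\begin{enumerate}
\item[(R1)] every free node is joined to a terminal by a path of resistors, and
\item[(R2)] every device has an end that is a free node and meets no other device.
\end{enumerate}
Let $\cP$ be the set of locally uniform limits of scalar functions implemented by regular $D$-networks, with any number of inputs. For $\rho>0$ and $u\in\R$, exactly one point $(v,i)\in D$ satisfies $v+\rho i=u$. We write $v=J_\rho(u)$.

\begin{lma}[Composition]
\label{lma:compose}
Conditions (R1) and (R2) guarantee a steady state with unique potentials. The class $\cP$ is closed under composition and under the duality $H\mapsto -H(-\,\cdot)$. It contains the constants, the coordinate functions, and the functions
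\begin{equation}
x+b\quad(b\in\R),\qquad \theta x+(1-\theta)y\quad(0\le\theta\le1),\qquad y+J_{1/m}(x-y)\quad(m=1,2,\ldots).
\end{equation}
\end{lma}

To prevent a stage from disturbing the stage that feeds it, we use many parallel copies of the latter. This is a variant of the layerwise scaling of conductances in \citep{scellier2023}, which has a precursor in \citep{xie2003}.

\subsection{Log-Sum-Exp From an Arbitrary Device}
\label{sec:lse}

For $\lambda\ne0$, write
\begin{equation}
S_\lambda(y_1,\ldots,y_n):=\frac1\lambda\log\sum_{k=1}^n e^{\lambda y_k}.
\end{equation}

\begin{lma}[Every nonlinear device generates log-sum-exp]
\label{lma:lse}
Let $D$ be nonlinear. Then $S_\lambda\in\cP$ for every real $\lambda$ with $0<|\lambda|\le\kappa$. If $\kappa=\infty$, then $\max$ and $\min$ belong to $\cP$.
\end{lma}

By averaging shifted voltage dividers, we obtain a smooth two-input gate that agrees to second order with a weighted log-sum-exp. We then iterate this gate on a lattice, so that its second-order term accumulates while the higher-order terms become negligible. This mechanism is known from the theory of monotone difference schemes \citep{barles1991}. In particular, Chatterjee \citep{chatterjee2021} showed that smooth, symmetric, monotone, shift-equivariant growth rules converge to the Cole--Hopf solution of the deterministic KPZ equation. We give a direct proof of the version we need. The additional point here is that every $\lambda$ up to $\kappa$ is reached, with no regularity assumption on $D$.

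\subsection{Approximating a Lipschitz Function With Log-Sum-Exp}
\label{sec:lip}

When $\kappa=\infty$, it remains to write the target approximately as a maximum of minima of shifted inputs. This step is classical \citep{mcshane1934}. Max-min formulas have long been used to synthesize diode circuits \citep{stern1956}, and they also appear in \citep{anil2019,vanwaarde2026}.

The case $\kappa<\infty$ takes more work. Let $\cL_q$ be the smallest class of functions of $u\in\R^q$ that contains the constants and the functions $\pm u_k$, and is closed under adding constants, convex combinations, $S_1$, $S_{-1}$ and locally uniform limits. By minimality, its members are $1$-Lipschitz, it is closed under negation, and $h\circ g\in\cL_q$ whenever $h\in\cL_1$ and $g\in\cL_q$.

\begin{thm}[The functions of Shockley networks]
\label{thm:shockley}
Let $A>0$.
\begin{enumerate}
\item[(a)] Let $D$ be nonlinear, let $0<\lambda\le\kappa$ be finite, and let $h\in\cL_q$. Then $x\mapsto h(\lambda Ax)/\lambda$ is a locally uniform limit of functions implemented by unit $D$-networks of gain $A$.
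\item[(b)] If $D$ is a Shockley diode, every output of a $D$-network of gain $A$ has the form $h(\kappa Ax)/\kappa$ with $h\in\cL_q$.
\item[(c)] A function $h:\R\to\R$ belongs to $\cL_1$ if and only if it extends holomorphically to the strip $|\im u|<\pi/2$ and satisfies $|\im h(u)|\le|\im u|$ there.
\end{enumerate}
\end{thm}

Thus the Shockley diode is the least expressive of all devices with the same sharpness. Part (c) rests on the integral representation of complete Bernstein functions \citep{schilling2012}, which also underlies the description of operator means as mixtures of harmonic means \citep{kubo1980}.

By part (c), $\cL_q$ contains plane waves of amplitude $\sqrt\delta$ and frequency of order $\log(1/\delta)$. These waves give the logarithm in the next lemma. We glue local Fourier approximations with a difference of two log-sum-exp functions, a form of approximant studied, with affine arguments, in \citep{calafiore2020}.

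\begin{lma}[Approximation of slowly varying functions]
\label{lma:rate}
There are an absolute constant $c_0$ and numbers $\delta_q\in(0,1)$ with the following property. If $0<\delta\le\delta_q$, $f:\R^q\to\R$ is $\delta$-Lipschitz and $C\subset\R^q$ is compact, then some $h\in\cL_q$ satisfies
\begin{equation}
|h(u)-f(u)|\le\frac{c_0\,q^2\delta}{\log(1/\delta)},\qquad\forall u\in C.
\end{equation}
\end{lma}

\section{Lower Bounds on the Gain}
\label{sec:lower}

The bounds in this section hold for networks of any size, with arbitrary conductances and biases. The first says that a network is never sharper than its device.

\begin{lma}[A curvature bound]
\label{lma:curvature}
If $\kappa<\infty$, every output $H$ of a passive $D$-network satisfies
\begin{equation}
|H(y+d)-2H(y)+H(y-d)|\le\kappa\|d\|^2,\qquad\forall y,d\in\R^n.
\end{equation}
\end{lma}

\begin{thm}[Lower bounds]
\label{thm:lower}
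Let $F$ be implemented by a $D$-network of gain $A$.
\begin{enumerate}
\item[(a)] $F$ is $A$-Lipschitz. Hence only $A$-Lipschitz functions can be approximated to every precision at gain $A$.
\end{enumerate}
Now let $q=r=1$ and $\Lambda>0$, and put $\mathrm{err}(f):=\max_{|x|\le1}|F(x)-f(x)|$.
\begin{enumerate}
\item[(b)] If $\kappa<\infty$ and $\kappa A^2\ge\Lambda$, then $\mathrm{err}(\Lambda|x|)\ge\Lambda^2/(4\kappa A^2)$.
\item[(c)] There are absolute constants $c_1,B>0$ such that, if $D$ is a Shockley diode and $A\ge\max(B\Lambda,1/\kappa)$, then
\begin{equation}
\mathrm{err}(\Lambda|x|)\ge\frac{c_1\Lambda}{\kappa A\log(A/\Lambda)}.
\end{equation}
\item[(d)] Suppose that $D$ is the ideal diode and that every diode has one end at ground, as in a DRN. Then $\mathrm{err}(f)\ge\Lambda^2/(4A+2\Lambda)$ for some $\Lambda$-Lipschitz $f$ that depends only on $A$ and $\Lambda$.
\end{enumerate}
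\end{thm}

These bounds extend to every $q$, by fixing the other inputs. By (d), Theorem~\ref{thm:main}(b) cannot be obtained with the DRN architecture. The proof of (d) adapts, to circuits with feedback, a total variation argument for norm-constrained ReLU networks \citep{huster2018,neumayer2023}.

\begin{cor}[Networks without amplifiers]
\label{cor:passive}
For a nonlinear device $D$, the following are equivalent, approximation being uniform on compact sets.
\begin{enumerate}
\item[(i)] $\kappa=\infty$.
\item[(ii)] For every $n$, passive unit $D$-networks approximate every nondecreasing $1$-Lipschitz function $\R^n\to\R$.
\item[(iii)] Passive $D$-networks approximate $\max(y_1,y_2)$.
\end{enumerate}
\end{cor}

The functions in (ii) include all nondecreasing shift-equivariant functions, and $\max(y_1,y_2)$ is one of these. Shift-equivariance is not required in (ii) because our networks have bias nodes.

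\section{Discussion}

Universality of resistive networks does not depend on the shape of the monotone nonlinearity. What the shape controls is the gain. For $1$-Lipschitz targets and precision $\epsilon\to0$, the gain required in the worst case stays at most $1$ for infinitely sharp devices, and is unbounded for all others. For the Shockley diode it is of exact order $1/(\epsilon\log(1/\epsilon))$, in every fixed dimension.

Several limitations remain. First, we give no bound on the size of our networks, and our construction grows very quickly with the precision, whereas a DRN has about the size of the neural network it imitates. In particular, unit resistors trade a wide range of conductances for a large number of parts. Second, the sources are ideal, the bias potentials may be large, and noise is ignored. Third, the lower bounds concern amplification at the input, and do not cover the interlayer amplifiers of \citep{kendall2020}. Fourth, for a general device of finite sharpness we only locate the optimal gain between the orders $\epsilon^{-1/2}$ and $1/(\epsilon\log(1/\epsilon))$. Finally, we do not address whether training can find the networks whose existence we prove.

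\appendix

\section{Proofs}
\label{sec:proofs}

We prove the results of Section~\ref{sec:steps} in order, then Theorem~\ref{thm:main}, and then the results of Section~\ref{sec:lower}. We often use that a pointwise convergent sequence of $1$-Lipschitz functions converges locally uniformly.

\subsection{Proof of Lemma~\ref{lma:compare}}

\begin{proof}
We first recall the variational description of steady states (see \citep{minty1960}). The characteristic of a branch $e$ is the subdifferential of a lower semicontinuous convex function $\Phi_e:\R\to[0,\infty]$ with $\Phi_e(0)=0$. Write $v_e$ for the voltage across $e$, and define the energy
\begin{equation}
E(v):=\sum_e\Phi_e(v_e).
\end{equation}
Let $(v,i)$ be a steady state, so that $E(v)<\infty$, and let $w$ have the same terminal potentials. Then
\begin{equation}
\label{eq:subgrad}
\Phi_e(w_e)\ge\Phi_e(v_e)+i_e(w_e-v_e),
\end{equation}
and $\sum_e i_e(w_e-v_e)=0$ by KCL. So $v$ minimizes $E$. If $w$ also minimizes $E$, then \eqref{eq:subgrad} is an equality for each $e$. Hence $i_e\in\partial\Phi_e(w_e)$, so $(w,i)$ is a steady state and $w=v$.

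Now let $v,v'$ be the steady states for the inputs $y,y'$. Put $b:=\max(0,\max_k(y_k-y'_k))$ and $w:=v'+b$. Then $w$ minimizes $E$ for its own terminal potentials, and $w\ge v$ at every terminal. On each branch, the voltages of the pointwise minimum $v\wedge w$ and maximum $v\vee w$ lie between $v_e$ and $w_e$ and have sum $v_e+w_e$. By convexity,
\begin{equation}
E(v\wedge w)+E(v\vee w)\le E(v)+E(w).
\end{equation}
Since $v\vee w$ agrees with $w$ at the terminals, $E(v\vee w)\ge E(w)$. Thus $E(v\wedge w)\le E(v)$, and uniqueness gives $v\wedge w=v$. So $v\le v'+b$ at every node, which proves both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:compose}}

\begin{proof}
\emph{Steady state.} For each device $e$, choose an end as in (R2), and use $v_e$ as a coordinate in place of the potential of that end. By (R2), this is an invertible affine change of the free potentials. In the new coordinates, $E=Q+\sum_{e\text{ device}}\Phi_e(v_e)$, where the resistor energy $Q$ is a strongly convex quadratic by (R1). So $E$ has a unique minimizer. There, $i_e:=-\partial Q/\partial v_e$ belongs to $\partial\Phi_e(v_e)$, and the other partial derivatives of $Q$ vanish. Thus $Q+\sum_e i_ev_e$ is stationary, which in the original coordinates is KCL. A steady state therefore exists, and its potentials are unique because they minimize $E$.

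\emph{Composition.} Let regular networks $N_0,N_1,\ldots,N_m$ implement $H:\R^m\to\R$ and $F_1,\ldots,F_m:\R^n\to\R$. Take $M$ copies of each $N_j$, $j\ge1$, all sharing the $n$ input nodes. Make the $j$-th input node of $N_0$ free, and join it by a unit resistor to the output of each copy of $N_j$. The resulting network is regular.

Fix an input $x$. Let $E_j^*$ be the minimal energy of $N_j$ at input $x$, and $E_0^*$ that of $N_0$ at input $(F_j(x))_j$. Putting each part in its own steady state gives a configuration of energy $E_0^*+M\sum_{j\ge1}E_j^*$. In the true steady state, let $y_j$ be the potential of the $j$-th input node of $N_0$. By strong convexity, a copy of $N_j$ with output potential $o$, together with its connecting resistor, has energy at least
\begin{equation}
E_j^*+\alpha(o-F_j(x))^2+\tfrac12(o-y_j)^2\ge E_j^*+\alpha'(y_j-F_j(x))^2,
\end{equation}
where $\alpha,\alpha'>0$ do not depend on $M$. The energy of $N_0$ is nonnegative, so
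\begin{equation}
M\alpha'\sum_{j=1}^m(y_j-F_j(x))^2\le E_0^*.
\end{equation}
The output is $H(y)$, which therefore tends to $H(F_1(x),\ldots,F_m(x))$ as $M\to\infty$. Since all the functions are $1$-Lipschitz, the conclusion passes to limits, and $\cP$ is closed under composition.

\emph{Duality and basic functions.} Reversing all devices and negating all biases turns $H$ into $-H(-\,\cdot)$. Taking a terminal as output gives the coordinates and the integer constants. A node joined to $x$ by $k$ unit resistors and to $y$ by $l$ unit resistors has potential $(kx+ly)/(k+l)$. Taking limits gives all convex combinations, hence all constants, and also $x+b=\lim_{\theta\to0}[(1-\theta)x+\theta(b/\theta)]$. Finally, join a node of potential $z$ to $x$ by $m$ unit resistors, and to $y$ by the device. Then $(z-y,\,m(x-z))\in D$, which means $z=y+J_{1/m}(x-y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:lse}}

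\begin{proof}
It suffices to treat two arguments and $0<\lambda<\kappa$. Indeed, composition gives any number of arguments, duality gives $S_{-\lambda}$, and limits give $S_{\pm\kappa}$, or $\max$ and $\min$ if $\kappa=\infty$.

\emph{Step 1: a smooth gate.} Call $\psi:\R\to\R$ a \emph{gate} if $(x,y)\mapsto y+\psi(x-y)$ belongs to $\cP$. Gates are nondecreasing and $1$-Lipschitz. By Lemma~\ref{lma:compose}, they include $J_\rho$ for $\rho=1/m$, and $u\mapsto pu$ for $0\le p\le1$. They are closed under convex combinations, locally uniform limits, translations $\psi\mapsto\psi(\cdot+a)+b$, and the reflection $\psi\mapsto-\psi(-\,\cdot)$. Hence every mollification of $J_\rho$, by a smooth compactly supported probability density, is a gate. We claim that one of these mollifications $\psi$ violates, at some point, the inequality
\begin{equation}
\label{eq:logit}
|\psi''|\le\lambda\,\psi'(1-\psi').
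\end{equation}

Suppose that they all satisfy \eqref{eq:logit} everywhere, and put $p=\psi'$. By Gr\"onwall's inequality, either $p\equiv0$, or $p\equiv1$, or $0<p<1$ and $\log(p/(1-p))$ is $\lambda$-Lipschitz. In all three cases,
\begin{equation}
\label{eq:odds}
p(u)(1-p(u'))\le e^{\lambda|u-u'|}\,p(u')(1-p(u)),\qquad\forall u,u'.
\end{equation}
The functions $p$ are bounded and $\lambda/4$-Lipschitz. Letting the width of the mollifier tend to zero, the Arzel\`a--Ascoli theorem shows that $J_\rho$ is $C^1$ and that $p=J_\rho'$ satisfies \eqref{eq:odds}. If this $p$ takes the value $0$ or $1$, it is constant by \eqref{eq:odds}. Then $D$ is a coordinate axis, which is excluded. So $0<p<1$.

The curve $D$ is parametrized by $u\mapsto(J_\rho(u),(u-J_\rho(u))/\rho)$. It is therefore the graph of a $C^1$ function $\varphi$ on an open interval $I$, with $\varphi'(J_\rho(u))=(1-p(u))/(\rho\,p(u))>0$. Now \eqref{eq:odds} gives
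\begin{equation}
|\log\varphi'(v)-\log\varphi'(v')|\le\lambda\,\bigl|v-v'+\rho(\varphi(v)-\varphi(v'))\bigr|,\qquad v,v'\in I.
\end{equation}
Letting $\rho=1/m\to0$ shows that $\log\varphi'$ is $\lambda$-Lipschitz on $I$. So $\varphi$ is bounded near any finite endpoint of $I$. As the increasing map $v\mapsto v+\varphi(v)$ sends $I$ onto $\R$, there is no such endpoint. Thus $I=\R$ and $\kappa\le\lambda$, a contradiction. This proves the claim.

Where \eqref{eq:logit} fails, $\psi''\ne0$, so $\psi'$ is not extremal and lies in $(0,1)$. Translate this point to the origin, reflect if necessary, and take a convex combination with the linear gate of the same slope. We obtain a smooth gate $\psi$ and a number $p\in(0,1)$ such that
\begin{equation}
\psi(0)=0,\qquad\psi'(0)=p,\qquad\psi''(0)=\lambda p(1-p).
\end{equation}

\emph{Step 2: iteration.} Define
\begin{equation}
G(a,b):=b+\psi(a-b),\qquad M(a,b):=\frac1\lambda\log\bigl(pe^{\lambda a}+(1-p)e^{\lambda b}\bigr).
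\end{equation}
Fix $x,y\in\R$. Below, $K$ denotes constants that depend only on $x$, $y$, $\psi$ and $\lambda$. Both $G-b$ and $M-b$ are functions of $a-b$, with the same second-order Taylor polynomial at $0$. Hence
\begin{equation}
\label{eq:cubic}
|G(a,b)-M(a,b)|\le K|a-b|^3\qquad\text{for $a,b$ between $x$ and $y$}.
\end{equation}
For an integer $w\ge1$ and $k\in\Z$, set $U_0(k)=W_0(k):=y+(x-y)\min(1,\max(0,k/w))$, and
\begin{equation}
U_{t+1}(k):=G(U_t(k+1),U_t(k)),\qquad W_{t+1}(k):=M(W_t(k+1),W_t(k)).
\end{equation}
As a function of $(x,y)$, each $U_t(k)$ belongs to $\cP$. Each $W_t(k)$ lies between $x$ and $y$, and
\begin{equation}
\label{eq:colehopf}
e^{\lambda W_t(k)}=\mathbb{E}\,e^{\lambda W_0(k+X_t)},\qquad X_t\sim\mathrm{Binomial}(t,p).
\end{equation}
The increments of $k\mapsto e^{\lambda W_0(k)}$ have absolute values at most $K/w$, and these absolute values sum to at most $K$. Also $\max_j\mathbb{P}(X_t=j)\le Kt^{-1/2}$. So \eqref{eq:colehopf} gives
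\begin{equation}
|W_t(k+1)-W_t(k)|\le K\min(w^{-1},t^{-1/2}).
\end{equation}
Since $G$ is $1$-Lipschitz, \eqref{eq:cubic} yields
\begin{equation}
\sup_k|U_{t+1}(k)-W_{t+1}(k)|\le\sup_k|U_t(k)-W_t(k)|+K\min(w^{-3},t^{-3/2}).
\end{equation}
We have $\sum_{t\ge0}\min(w^{-3},t^{-3/2})\le4/w$. Therefore $|U_t(k)-W_t(k)|\le K/w$ for all $t$ and $k$.

Take $t=w^3$ and $k=-\lfloor pt\rfloor$, and let $w\to\infty$. As $w=o(\sqrt t)$, the central limit theorem shows that the events $k+X_t\le0$ and $k+X_t\ge w$ both have probability tending to $1/2$. By \eqref{eq:colehopf}, $W_t(k)$ tends to $S_\lambda(x,y)-(\log2)/\lambda$, and so does $U_t(k)$. Adding a constant gives $S_\lambda\in\cP$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shockley}}

\begin{proof}
(a) Consider the functions $h$ for which $x\mapsto h(\lambda Ax)/\lambda$ is a locally uniform limit of functions $H(Ax,-Ax)$ with $H\in\cP$. They include the constants and $\pm u_k$. By Lemmas~\ref{lma:compose} and~\ref{lma:lse}, and because $S_{\pm1}(\lambda y)/\lambda=S_{\pm\lambda}(y)$, they are closed under the operations that define $\cL_q$. So they include $\cL_q$.

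(b) Multiply all potentials by $\kappa$. The terminal potentials are then constants or $\pm u_k$, where $u=\kappa Ax$. Every free node is connected to a terminal, since otherwise the potentials of its component could be shifted. It follows that the energy $E$ is a smooth, strictly convex and coercive function of the free potentials.

The current leaving a free node $a$ through a branch $e$ to a node $b$ is $c_e\,\sigma(v_a-v_b)$, where $c_e>0$ and $\sigma(s)$ is $s$, $e^s-1$ or $1-e^{-s}$. For small $\tau>0$, put $\theta=\tau c_e$. In these three cases respectively, let $\gamma_{a,e}(v)$ be
\begin{equation}
(1-\theta)v_a+\theta v_b,\qquad-\log\bigl((1-\theta)e^{-v_a}+\theta e^{-v_b}\bigr),\qquad\log\bigl((1-\theta)e^{v_a}+\theta e^{v_b}\bigr).
\end{equation}
In each case $\gamma_{a,e}(v)=v_a-\tau c_e\sigma(v_a-v_b)+O(\tau^2)$, locally uniformly in $v$. Let $T_\tau(v)_a$ be the average of $\gamma_{a,e}(v)$ over the $d_a$ branches at $a$, with the terminal potentials kept fixed. Starting from $v=0$ at the free nodes, every coordinate of every iterate of $T_\tau$ belongs to $\cL_q$, as a function of $u$.

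For fixed $u$, the map $T_\tau$ is a consistent one-step method for the equation $\dot v_a=-d_a^{-1}\partial E/\partial v_a$. This is a gradient flow of $E$, so its solution with $v(0)=0$ exists for all $t\ge0$ and tends to the steady state. By the convergence theorem for one-step methods, $v(t)=\lim_{N\to\infty}T_{t/N}^N(0)$. Taking the pointwise limits $N\to\infty$ and then $t\to\infty$ shows that every steady-state potential belongs to $\cL_q$.

(c) Let $\mathcal H$ be the class of functions with the stated extension. It contains the constants and $\pm u$, and it is closed under adding constants, convex combinations and negation. Let $h_1,\ldots,h_n\in\mathcal H$. At a point $u$ of the strip, each $e^{h_k(u)}$ lies in the sector $\{z\ne0:|\arg z|\le|\im u|\}$, and so does their sum. Taking the principal logarithm shows that $S_1(h_1,\ldots,h_n)\in\mathcal H$, and negation gives the same for $S_{-1}$. For $h\in\mathcal H$ we have $|\im h|\le\pi/2$, so the functions $h-h(0)$ are locally uniformly bounded on the strip by the Borel--Carath\'eodory inequality. By Montel's theorem, $\mathcal H$ is closed under pointwise limits on $\R$. Hence $\cL_1\subseteq\mathcal H$.

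For the converse we use the following result \citep[Theorem 6.2]{schilling2012}. Let $g$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with a finite limit at $0+$, and with $\im g(t)\ge0$ whenever $\im t>0$. Then
\begin{equation}
g(t)=\alpha+\beta t+\int_{(0,\infty)}\frac{t}{t+s}\,\mu(ds),
\end{equation}
where $\alpha,\beta\ge0$ and $\mu$ is a positive measure with $\int(1+s)^{-1}\mu(ds)<\infty$.

Given $h\in\mathcal H$, set $g(t):=e^{u+h(u)}$ with $u=\frac12\log t$. If $\im t>0$, then $0\le\im(u+h(u))\le2\im u<\pi$, so $\im g(t)\ge0$. On the real line $|h'|\le1$, so $g$ is positive and nondecreasing on $(0,\infty)$, and $g(0+)$ exists. The representation applies and gives
\begin{equation}
h(u)=\log\Bigl(\alpha e^{-u}+\beta e^{u}+\int\frac{\mu(ds)}{e^u+se^{-u}}\Bigr),\qquad u\in\R.
\end{equation}
Since $-\log(e^u+se^{-u})=S_{-1}(-u,\,u-\log s)$, the right side belongs to $\cL_1$ when $\mu$ has finite support. Approximating the integral by finite sums gives $h\in\cL_1$.
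\end{proof}

\subsection{Proof of Lemma~\ref{lma:rate}}

\begin{proof}
Put $\ell:=\log(1/\delta)$ and $R:=16\ell$. Every smallness condition on $\delta$ below depends only on $q$.

\emph{Plane waves.} Let $\nu:=\ell/\pi$, so that $e^{-\pi\nu/2}=\sqrt\delta$. For real $\theta$ and $|\im s|<\pi/2$, the convexity of $\sinh$ on $[0,\infty)$ gives
\begin{equation}
\sqrt\delta\,|\im\cos(\nu s+\theta)|\le\sqrt\delta\,\sinh(\nu|\im s|)\le\tfrac2\pi\sqrt\delta\,\sinh(\pi\nu/2)\,|\im s|\le|\im s|.
\end{equation}
By Theorem~\ref{thm:shockley}(c), $\sqrt\delta\cos(\nu s+\theta)$ belongs to $\cL_1$. If $\|\omega\|_1\le\nu$, then $\omega\cdot u/\nu$ is a convex combination of $0$ and the $\pm u_k$. Hence $\sqrt\delta\cos(\omega\cdot u+\theta)\in\cL_q$. By convexity, $\cL_q$ contains every real-valued finite sum
\begin{equation}
\label{eq:waves}
\sum_\omega a_\omega e^{\mathrm i\omega\cdot u}\qquad\text{with}\qquad\|\omega\|_1\le\nu,\qquad\sum_\omega|a_\omega|\le\sqrt\delta.
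\end{equation}

\emph{Local approximations.} Let $\chi:\R\to[-R,R]$ be the $4R$-periodic triangular wave with $\chi(s)=s$ on $[-R,R]$, applied coordinatewise to vectors. For $z\in\Z^q$, put $f_z(u):=f(z+\chi(u-z))-f(z)$. This function is $\delta$-Lipschitz, $4R$-periodic in each variable, and bounded by $\delta R$. It equals $f(u)-f(z)$ when $\|u-z\|\le R$.

For each $m\ge1$, the Jackson kernel provides a nonnegative trigonometric polynomial of degree at most $m$, with integral $1$ and first absolute moment $O(1/m)$ on $[-\pi,\pi]$ \citep[Chapter 7]{devore1993}. Take $m:=\lfloor2R\ell/(\pi^2q)\rfloor$, which is at least $1$ for small $\delta$. Rescale the kernel to period $4R$, and convolve $f_z$ with it in each variable. The result $P_z$ satisfies $|P_z|\le\delta R$ and $|P_z-f_z|=O(q\delta R/m)$. Thus
\begin{equation}
|P_z-f_z|\le\eta:=c_2\,q^2\delta/\ell,
\end{equation}
with $c_2$ absolute. The frequencies of $P_z$ satisfy $\|\omega\|_1\le qm\pi/(2R)\le\nu$. It has at most $(2m+1)^q$ coefficients, each of modulus at most $\delta R$. As $m$ and $R$ are polynomially bounded in $\ell$, we have $4(2m+1)^q\delta R\le\sqrt\delta$ for small $\delta$. So $4P_z$ is of the form \eqref{eq:waves}. Putting $g_z:=f(z)+P_z$, we get $4g_z\in\cL_q$ and
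\begin{equation}
\label{eq:local}
|g_z(u)-f(u)|\le
\begin{cases}
\eta&\text{if }\|u-z\|\le R,\\
2\delta\|u-z\|&\text{if }\|u-z\|>R.
\end{cases}
\end{equation}

\emph{Gluing.} The function $Q_z(u):=-\log\sum_{k=1}^q(e^{u_k-z_k}+e^{z_k-u_k})$ belongs to $\cL_q$, and
\begin{equation}
\label{eq:cone}
-\|u-z\|-\log(2q)\le Q_z(u)\le-\|u-z\|.
\end{equation}
Choose a finite set $Z\subset\Z^q$ that has a point within distance $1/2$ of each point of $C$, and define
\begin{equation}
h:=\frac12\log\sum_{z\in Z}e^{Q_z/2+2g_z}-\frac12\log\sum_{z\in Z}e^{Q_z/2}.
\end{equation}
The exponents are averages of $Q_z$ with $4g_z$ or with $0$. Since $\cL_q$ is closed under $S_1$, negation and averaging, $h\in\cL_q$.

Fix $u\in C$, and let $p_z$ be the probability weights on $Z$ proportional to $e^{Q_z(u)/2}$. Then
\begin{equation}
e^{2(h(u)-f(u))}=\sum_{z\in Z}p_z\,e^{2(g_z(u)-f(u))}.
\end{equation}
By \eqref{eq:cone}, $p_z\le2\sqrt q\,e^{-\|u-z\|/2}$. For $\delta\le1/16$, \eqref{eq:local} therefore gives
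\begin{equation}
\tau:=\sum_{z\in Z,\ \|u-z\|>R}p_z\,e^{2|g_z(u)-f(u)|}\le2\sqrt q\,e^{-R/8}\sum_{z\in\Z^q}e^{-\|u-z\|/8}\le K_q\delta^2,
\end{equation}
where $K_q$ depends only on $q$. The remaining points $z$ have total weight between $1-\tau$ and $1$, so
\begin{equation}
(1-\tau)e^{-2\eta}\le e^{2(h(u)-f(u))}\le e^{2\eta}+\tau.
\end{equation}
For small $\delta$ we have $\tau\le\min(1/2,\delta/\ell)$. Then $|h(u)-f(u)|\le\eta+\tau\le(c_2+1)q^2\delta/\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Networks that share only terminals do not affect one another, so we may assume $r=1$.

(b) Let $Z\subset C$ be a finite set with a point within distance $\epsilon/(4\Lambda)$ of each point of $C$. For $y,y'\in\R^q$, put
\begin{equation}
H(y,y'):=\max_{z\in Z}\Bigl(f(z)+\min_{1\le k\le q}\min(y_k-\Lambda z_k,\ y'_k+\Lambda z_k)\Bigr).
\end{equation}
By Lemmas~\ref{lma:compose} and~\ref{lma:lse}, $H\in\cP$. For $x\in C$, the value $H(\Lambda x,-\Lambda x)=\max_{z\in Z}(f(z)-\Lambda\|x-z\|)$ lies between $f(x)-\epsilon/2$ and $f(x)$. A regular network that approximates $H$ within $\epsilon/2$ on $\{(\Lambda x,-\Lambda x):x\in C\}$ achieves \eqref{eq:goal}.

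(c) Extend $f$ to a $\Lambda$-Lipschitz function on $\R^q$ by the formula $\sup_{z\in C}(f(z)-\Lambda\|x-z\|)$. The function $u\mapsto\kappa f(u/(\kappa A))$ is $\delta$-Lipschitz, with $\delta=\Lambda/A$. Put $B_q:=1/\delta_q$. Lemma~\ref{lma:rate}, applied on the set $\kappa AC$, gives $h\in\cL_q$ with
\begin{equation}
\Bigl|\frac{h(\kappa Ax)}{\kappa}-f(x)\Bigr|\le\frac{c_0\,q^2\Lambda}{\kappa A\log(A/\Lambda)},\qquad\forall x\in C.
\end{equation}
Theorem~\ref{thm:shockley}(a), with $\lambda=\kappa$, now gives the claim with $c=2c_0$.

(a) Approximate $f$ within $\epsilon/2$ on $C$ by a Lipschitz function. Then apply (b), or (c) with $A$ large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:curvature}}

\begin{proof}
Let $v(t)$ be the potentials for the input $y+td$. Let $g_e(t)>0$ be the differential conductance of branch $e$, which is constant for a resistor and equals $\varphi'(v_e(t))$ for a device. For a function $w$ on the nodes and a free node $a$, put
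\begin{equation}
(Lw)_a:=\sum_{e=\{a,b\}}g_e(t)\,(w_b-w_a).
\end{equation}
By uniqueness of the potentials, every free node is connected to a terminal. Hence the maximum principle holds: if $Lw\ge0$ at all free nodes, then $w$ attains its maximum at a terminal. In particular, the Jacobian of the KCL equations with respect to the free potentials is invertible.

By the implicit function theorem, $v$ is $C^1$ and $L\dot v=0$, with $\dot v=d_k$ at the $k$-th input node and $\dot v=0$ at the bias nodes. By the definition of $\kappa$, each $g_e$ is locally Lipschitz, and $|\dot g_e|\le\kappa g_e|\dot v_b-\dot v_a|$ for almost every $t$. By Cramer's rule, $\dot v$ is locally Lipschitz too. Differentiating $L\dot v=0$ gives, for almost every $t$,
\begin{equation}
|(L\ddot v)_a|\le\kappa\sum_{e=\{a,b\}}g_e(\dot v_b-\dot v_a)^2=\kappa\,(L(\dot v^2))_a,
\end{equation}
where the equality uses $L\dot v=0$ again. So $L(\kappa\dot v^2\pm\ddot v)\ge0$. At the terminals, $\kappa\dot v^2\pm\ddot v\le\kappa\|d\|^2$. By the maximum principle, $|\ddot v|\le\kappa\|d\|^2$ at every node. Integrating against $1-|t|$ over $[-1,1]$ proves the lemma.
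\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(a) This follows from Lemma~\ref{lma:compare}.

(b) Let $\epsilon=\mathrm{err}(\Lambda|x|)$ and $s:=\Lambda/(\kappa A^2)\le1$. By Lemma~\ref{lma:curvature},
\begin{equation}
2\Lambda s-4\epsilon\le F(s)-2F(0)+F(-s)\le\kappa A^2s^2=\Lambda s.
\end{equation}
Hence $\epsilon\ge\Lambda s/4$, as claimed.

(c) Let $\epsilon=\mathrm{err}(\Lambda|x|)$ and $\delta=\Lambda/A$. By Theorem~\ref{thm:shockley}(b), $F(x)=h(\kappa Ax)/\kappa$ with $h\in\cL_1$. Since $\kappa A\ge1$, we have $|h(u)-\delta|u||\le\kappa\epsilon$ on $[-\frac12,\frac12]$. By Theorem~\ref{thm:shockley}(c), $h(u)=\sum_ka_ku^k$ for $|u|<\pi/2$, with real $a_k$, and $\im h(e^{\mathrm i\theta})=\sum_ka_k\sin k\theta$ is bounded by $1$ in absolute value. So $|a_k|\le2$ for $k\ge1$. The Taylor polynomial of degree $m$ is therefore within $2^{1-m}$ of $h$ on $[-\frac12,\frac12]$.

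By Bernstein's theorem \citep{bernstein1914}, there is an absolute $\beta>0$ such that, for all $m\ge1$, every polynomial of degree at most $m$ differs from $|u|$ by at least $\beta/m$ somewhere on $[-\frac12,\frac12]$. Thus
\begin{equation}
\kappa\epsilon\ge\beta\delta/m-2^{1-m}.
\end{equation}
Take $m=\lceil2\log_2(1/\delta)\rceil$, so that $2^{1-m}\le2\delta^2$. For $\delta$ below an absolute constant, the right side is at least $c_1\delta/\log(1/\delta)$.

(d) Put $m:=\lfloor2A/\Lambda\rfloor+1$ and $s:=2/m$. For a function $w$ on $[-1,1]$, write $w_k:=w(-1+ks)$ for $0\le k\le m$, and define
\begin{equation}
(\Delta w)_k:=\sum_{0\le j\le m,\ |j-k|=1}(w_j-w_k),\qquad V(w):=\sum_{k=0}^m|(\Delta w)_k|.
\end{equation}
Then $V$ is a seminorm. Since $\sum_k(\Delta w)_k=0$, it equals twice the sum of the negative parts of the $(\Delta w)_k$. Let $w^+=\max(0,w)$. We have $(\Delta w^+)_k\ge0$ if $w_k\le0$, and $(\Delta w^+)_k\ge(\Delta w)_k$ if $w_k>0$. So $V(w^+)\le V(w)$, and by symmetry $V(\min(0,w))\le V(w)$.

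View each potential $v_a$ as a function of $x$. Free nodes with no resistor path to a terminal have potentials independent of $x$, and may be discarded. At any other free node, KCL gives, as in \citep[Lemma 1]{scellier2023},
\begin{equation}
v_a=\sigma_a\Bigl(\sum_bP_{ab}v_b\Bigr).
\end{equation}
Here $P_{ab}$ is the fraction of the resistor conductance at $a$ that leads to $b$. The map $\sigma_a$ is the identity, $\max(0,\cdot)$, $\min(0,\cdot)$ or zero, according to the diodes at $a$. Hence $V(v_a)\le\sum_bP_{ab}V(v_b)$. We have $V=2As$ at the input nodes and $V=0$ at the bias nodes. The maximum principle gives $V(F)\le2As$.

Let $f$ be a zigzag whose slopes alternate between $\Lambda$ and $-\Lambda$ on the $m$ grid intervals. If $\mathrm{err}(f)\le\Lambda s/4$, the $m$ increments of $F$ alternate in sign and have size at least $\Lambda s/2$. Then $V(F)$ is twice the sum of these sizes, so $V(F)\ge m\Lambda s>2As$, a contradiction. Thus $\mathrm{err}(f)>\Lambda/(2m)\ge\Lambda^2/(4A+2\Lambda)$.
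\end{proof}

\subsection{Proof of Corollary~\ref{cor:passive}}

\begin{proof}
Assume (i), and let $f$ be nondecreasing and $1$-Lipschitz. For $z\in\R^n$, put
\begin{equation}
H_z(y):=f(z)+\min(0,y_1-z_1,\ldots,y_n-z_n).
\end{equation}
Then $f(y)-2\|y-z\|\le H_z(y)\le f(y\wedge z)\le f(y)$. So the maximum of the $H_z$ over a sufficiently fine finite net of a compact set approximates $f$ on that set. This maximum belongs to $\cP$ by Lemmas~\ref{lma:compose} and~\ref{lma:lse}, which proves (ii). Clearly (ii) implies (iii).

Finally, assume (iii) and $\kappa<\infty$. The inequality of Lemma~\ref{lma:curvature} passes to the limit $\max(y_1,y_2)$. With $y=0$ and $d=(s,-s)$, it reads $2s\le\kappa s^2$, which is false for small $s>0$. So (iii) implies (i).
\end{proof}

\end{document}
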